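# THE COMPACTNESS ASSUMPTION IN CHAIN RULES FOR APPROXIMATE CODERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chain rule of Jourani and Thibault for multivalued mappings $G:X\rightrightarrows Y$ and $F:Y\rightrightarrows Z$ between Banach spaces rests on a metric inequality and a compactness assumption. Keeping a metric inequality, we prove a sharper rule under a weaker compactness assumption. If $F\circ G$ has closed graph and either $Y$ or $X\times Z$ is separable, no compactness is needed outside a meagre subset of the boundary of that graph. Without separability the rule can fail everywhere. We also determine exactly when the rule holds, at a given point of a closed graph, for all factorizations satisfying the original metric inequality.

## 1. Introduction

Jourani and Thibault [8, Theorem 3.1] proved that, in arbitrary Banach spaces, approximate coderivatives satisfy
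$$D^*(F\circ G)(x_0,z_0)(z^*)\subset\bigcup_{y_0\in G(x_0)\cap F^{-1}(z_0)}D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*).\tag{1.1}$$
Call the elements of $G(x)\cap F^{-1}(z)$ the *intermediate points* of $(x,z)$, and put $M=\{(x,y,z):y\in G(x),\ z\in F(y)\}$. Their assumptions are the following.

**(H1)** For each intermediate point $y_0$ of $(x_0,z_0)$ there is $a>0$ such that, near $(x_0,y_0,z_0)$,
$$d((x,y,z),M)\le a\,[\,d((x,y),\operatorname{Gr}G)+d((y,z),\operatorname{Gr}F)\,].$$

**(H2)** Every net in $\operatorname{Gr}(F\circ G)$ converging to $(x_0,z_0)$ admits intermediate points that cluster, in norm, at an intermediate point of $(x_0,z_0)$.

Alternatives to (H1) have been studied extensively, for approximate and for limiting Fréchet coderivatives; see Ioffe and Penot [7], Mordukhovich [12, Theorem 3.13], Mehlitz [10], and Benko and Mehlitz [1]. The general pointwise rules known to us keep (H2), or its sequential form, under the names of inner semicompactness and inner semicontinuity. The assumption is known to be unnecessary for Fréchet normals (see [1, Theorem 3.1]) and for convex graphs [13]. Otherwise it is a serious restriction, since in infinite dimensions boundedness of the intermediate points does not imply it.

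This paper determines how much of (H2) is needed.

- Theorem 3.1 replaces (H2) by a strictly weaker condition and sharpens the right-hand side of (1.1).
- Theorem 3.3 deletes (H2) at generic boundary points of $\operatorname{Gr}(F\circ G)$, provided this graph is closed and $Y$ or $X\times Z$ is separable. Moreover, every intermediate point satisfying the metric inequality then suffices on its own.
- Proposition 3.5 shows that (1.1) can fail at every point under (H1) alone, whenever $Y$ is nonseparable and $X$ or $Z$ has an uncountable biorthogonal system.
- Theorem 3.6 gives a necessary and sufficient condition on a mapping with closed graph for (H2) to be superfluous, at a given point, in all its factorizations.

The method is to detect approximate normals by an inequality at a single small scale. This is an open condition on the base point, so intermediate points are needed only over a dense set, and Baire's theorem applies.

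## 2. Preliminaries

All spaces are real Banach spaces, and duals carry the weak-star topology. Products carry the sum norm, and $\mathbb B_W$ is the closed unit ball of $W$. We write $\mathcal K(W^*)$ for the family of nonempty compact convex subsets of $W^*$, and $\mathcal V(w^*)$ for the family of closed convex neighbourhoods of $w^*$.

The symbol $\partial$ denotes Ioffe's approximate subdifferential. For $w_0\in S\subset W$ put $N(S,w_0)=\mathbb R_+\partial d(w_0,S)$. This cone depends only on $\operatorname{cl}S$. As in [8],
$$D^*G(x_0,y_0)(y^*)=\{x^*:(x^*,-y^*)\in N(\operatorname{Gr}G,(x_0,y_0))\}.$$
We use the following facts from [5, 6]; for (b) see also [8, Lemma 2.1].

**Lemma 2.1.** (a) *On Lipschitz functions, $\partial$ is positively homogeneous, contains $0$ at local minimizers, satisfies $\partial(f+g)\subset\partial f+\partial g$, and is the usual subdifferential in the convex case. The graph of $\partial f$ is closed in $W\times W^*$, and its values are bounded by the Lipschitz constant of $f$.*

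(b) *Let $S$ be closed, $w_0\in S$ and $w^*\in\partial d(w_0,S)$. For every finite dimensional subspace $L$ and every $\delta>0$ there are $w\in S$ within $\delta$ of $w_0$ and $r>0$ such that*
$$\langle w^*,h\rangle\le d(w+h,S)+\delta\|h\|\qquad(h\in L,\ \|h\|\le r).$$

For $K\in\mathcal K(W^*)$ let
$$|K|=\sup_{v^*\in K}\|v^*\|,\qquad \ell_K(h)=\min_{v^*\in K}\langle v^*,h\rangle .$$
The function $\ell_K$ is positively homogeneous, superadditive and $|K|$-Lipschitz, and it decreases as $K$ grows. We say that $K$ is *$\varepsilon$-normal to $S$ at* $w\in\operatorname{cl}S$ if
$$\ell_K(w'-w)\le\varepsilon\|w'-w\|\quad\text{for all }w'\in\operatorname{cl}S\text{ near }w.$$
Let $N_K(S,w_0)$ be the set of $w^*\in K$ such that, for all $V\in\mathcal V(w^*)$ and $\varepsilon>0$, the set $K\cap V$ is $\varepsilon$-normal to $S$ at some point within $\varepsilon$ of $w_0$. For $A\in\mathcal K(X^*)$ and $B\in\mathcal K(Y^*)$ define
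$$D^*_{A,B}G(x_0,y_0)(y^*)=\{x^*:(x^*,-y^*)\in N_{A\times(-B)}(\operatorname{Gr}G,(x_0,y_0))\}.$$

**Lemma 2.2.** *One has $N_{\mathbb B_{W^*}}(S,w_0)=\partial d(w_0,S)$. Consequently $N(S,w_0)=\bigcup_KN_K(S,w_0)$ and $D^*G=\bigcup_{A,B}D^*_{A,B}G$.*

*Proof.* We may assume that $S$ is closed. Suppose that $K=\mathbb B_{W^*}\cap V$ is $\varepsilon$-normal to $S$ at $w$. By exact penalization [2, Proposition 2.4.3], $w$ is a local minimizer of
$$-\ell_K(\cdot-w)+\varepsilon\|\cdot-w\|+(1+\varepsilon)d(\cdot,S).$$
By Lemma 2.1(a), $(1+\varepsilon)\partial d(w,S)$ meets $K+\varepsilon\mathbb B_{W^*}$. Letting $V$ and $\varepsilon$ shrink gives the inclusion "$\subset$".

Conversely, let $w^*\in\partial d(w_0,S)$ and $V\in\mathcal V(w^*)$. Choose a finite dimensional $L$ and an arbitrarily small $\delta>0$ such that $V$ contains every $v^*$ with $\|(v^*-w^*)|_L\|\le2\delta$. Take $w$ and $r$ from Lemma 2.1(b). If $w+u\in S$ and $\|u\|\le2\delta r$, then
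$$\langle w^*,h\rangle-2\delta\|h\|\le\|h-u\|\qquad(h\in L).$$
For $\|h\|\le r$ this follows from $d(w+h,S)\le\|h-u\|$, and for $\|h\|>r$ from $\|w^*\|\le1$.

The sandwich theorem gives a continuous affine function $\langle v^*,\cdot\rangle+c$ lying above the left-hand side on $L$ and below the right-hand side on $W$. Then $v^*\in\mathbb B_{W^*}\cap V$. The choices $h=0$ and $h=u$ give $\langle v^*,u\rangle\le-c\le0$. Hence $\mathbb B_{W^*}\cap V$ is $0$-normal to $S$ at $w$.

The last assertions follow because $N_K$ increases with $K$ and $N_{\rho K}=\rho N_K$ for $\rho>0$. $\square$

We now relax $\varepsilon$-normality to a single scale, in the spirit of Kruger's approximate stationarity [9]. Let $O_S(K,\varepsilon)$ be the set of $w\in W$ for which there is $s\in(0,\varepsilon)$ with
$$\sup\{\ell_K(w'-w):w'\in S,\ \|w'-w\|<s\}<\varepsilon s.\tag{2.1}$$

**Lemma 2.3.** (a) *The set $O_S(K,\varepsilon)$ is open, increases with $K$ and $\varepsilon$, and equals $W$ if $0\in K$.*

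(b) *Let $w^*\in N_K(S,w_0)$, $\langle w^*,h\rangle>0$, $V\in\mathcal V(w^*)$ and $\varepsilon>0$. Arbitrarily near $w_0$ there are points $w\in O_S(K\cap V,\varepsilon)\cap\operatorname{cl}S$ such that $w+th\notin\operatorname{cl}S$ for all small $t>0$. In particular, they are boundary points of $\operatorname{cl}S$.*

*Proof.* (a) Since $\ell_K$ is Lipschitz, (2.1) persists when $(w,s)$ is replaced by $(w_1,s-\|w_1-w\|)$ with $w_1$ near $w$. The rest is clear.

(b) Shrinking $V$, assume that $\ell_{K\cap V}(h)\ge c\|h\|$ with $c>0$. Any point at which $K\cap V$ is $\eta$-normal to $S$, with $\eta<\min(c,\varepsilon)$, has both properties. $\square$

From now on $G:X\rightrightarrows Y$ and $F:Y\rightrightarrows Z$ are given. Their graphs are not assumed closed unless this is stated. We write $w=(x,z)$, $v=(x,y,z)$ and $q=(x,y,y',z)$, and put $E=\operatorname{Gr}G\times\operatorname{Gr}F$. With $v_j=(x_j,y_j,z_j)\in M$ we associate $w_j=(x_j,z_j)$ and $q_j=(x_j,y_j,y_j,z_j)\in E$. For $A\in\mathcal K(X^*)$, $C\in\mathcal K(Z^*)$, $x^*\in A$ and $z^*\in C$, we put
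$$K=A\times(-C),\qquad w^*=(x^*,-z^*).$$
The next proposition produces the intermediate multiplier in all the rules of Section 3.

**Proposition 2.4.** *Let $v_0\in M$, $\kappa\ge0$ and $B=\kappa\mathbb B_{Y^*}$. Suppose that for all $V\in\mathcal V(w^*)$ and $\varepsilon>0$ there are $v_1\in M$ within $\varepsilon$ of $v_0$ and $s\in(0,\varepsilon)$ such that*
$$\ell_{K\cap V}(w-w_1)\le\kappa\|y-y'\|+\varepsilon s\qquad(q\in E,\ \|q-q_1\|<s).\tag{2.2}$$
*Then $x^*\in D^*_{A,B}G(x_0,y_0)\circ D^*_{B,C}F(y_0,z_0)(z^*)$.*

*Proof.* Fix $V_1\in\mathcal V(x^*)$, $V_2\in\mathcal V(z^*)$, $\varepsilon>0$ and a nonempty finite set $J\subset Y$. Put $A'=A\cap V_1$, $C'=C\cap V_2$ and $\ell=\ell_{A'\times(-C')}$. Take $v_1$ and $s$ for $V=V_1\times(-V_2)$. By continuity, (2.2) holds with $\operatorname{cl}E$ in place of $E$. Define
$$\theta(u)=\max_{v^*\in B}\Big\{\langle v^*,u\rangle-\eta\sum_{e\in J}\langle v^*,e\rangle^2\Big\}\qquad(u\in Y),$$
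where $\eta>0$ is so small that $\theta\ge\kappa\|\cdot\|-\varepsilon s$. The continuous function
$$\psi(q)=-\ell(w-w_1)+\theta(y-y')$$
vanishes at $q_1$ and is at least $-2\varepsilon s$ on $\{q\in\operatorname{cl}E:\|q-q_1\|\le s/2\}$. Ekeland's principle gives $\bar q=(\bar x,\bar y,\bar y',\bar z)\in\operatorname{cl}E$, within $s/4$ of $q_1$, which locally minimizes $\psi+8\varepsilon\|\cdot-\bar q\|$ on $\operatorname{cl}E$. Note that $\|\bar q-q_0\|<3\varepsilon$.

Let $\bar u=\bar y-\bar y'$, let $y_1^*$ attain the maximum defining $\theta(\bar u)$, and put
$$P=\{v^*\in B:|\langle v^*-y_1^*,e\rangle|\le\varepsilon\text{ for all }e\in J\}.$$
By strict convexity of the square, all maximizers for $\bar u$ agree on $J$. So the compact set $\{v^*\in B:\max_{e\in J}|\langle v^*-y_1^*,e\rangle|\ge\varepsilon\}$ contains none of them, and the supremum over this set is less than $\theta(\bar u)$. Hence, for $u$ near $\bar u$, the maximum defining $\theta(u)$ is attained in $P$. This gives
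$$\theta(u)-\theta(\bar u)\le-\ell_P(\bar u-u).$$
Using also the superadditivity of $\ell$, we obtain, for $q\in\operatorname{cl}E$ near $\bar q$,
$$\ell_{A'}(x-\bar x)+\ell_{-C'}(z-\bar z)+\ell_P\big((y'-\bar y')-(y-\bar y)\big)\le8\varepsilon\|q-\bar q\|.$$
Varying $(x,y)$ alone shows that $A'\times(-P)$ is $8\varepsilon$-normal to $\operatorname{Gr}G$ at $(\bar x,\bar y)$. Varying $(y',z)$ alone shows that $P\times(-C')$ is $8\varepsilon$-normal to $\operatorname{Gr}F$ at $(\bar y',\bar z)$.

The points $y_1^*$ form a net in $B$, indexed by $(V_1,V_2,\varepsilon,J)$. Let $y^*$ be a cluster point. For each $V_3\in\mathcal V(y^*)$ we have $P\subset B\cap V_3$ on a cofinal set of indices. Therefore $x^*\in D^*_{A,B}G(x_0,y_0)(y^*)$ and $y^*\in D^*_{B,C}F(y_0,z_0)(z^*)$. $\square$

## 3. Chain rules

We first prove the general rule and then examine when compactness can be dropped altogether. Put $S=\operatorname{Gr}(F\circ G)$. For $U\subset Y$, let $S(U)$ be the set of points of $S$ that have an intermediate point in $U$.

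**Theorem 3.1.** *Let $w_0=(x_0,z_0)\in S$, and let $\Omega$ be a nonempty set of intermediate points of $w_0$. Assume:*

i) *For each $y_0\in\Omega$ there are $a,b\ge0$ such that every $q\in E$ near $q_0$ admits $(x',z')\in S$ with*
$$\|x'-x\|\le a\|y-y'\|,\qquad\|z'-z\|\le b\|y-y'\|.$$

ii) *For every choice of neighbourhoods $U_y$ of the points $y\in\Omega$, finitely many of the sets $\operatorname{cl}S(U_y)$ together contain all boundary points of $\operatorname{cl}S$ sufficiently near $w_0$.*

*Then, for all $A\in\mathcal K(X^*)$, $C\in\mathcal K(Z^*)$ and $z^*\in C$,*
$$D^*_{A,C}(F\circ G)(x_0,z_0)(z^*)\subset\bigcup_{y_0\in\Omega}D^*_{A,B}G(x_0,y_0)\circ D^*_{B,C}F(y_0,z_0)(z^*),\tag{3.1}$$
*where $B=(a|A|+b|C|)\mathbb B_{Y^*}$ and $a,b$ are the constants at $y_0$. In particular, (1.1) holds with the union restricted to $\Omega$.*

*Proof.* Let $w^*\in N_K(S,w_0)$.

*Step 1.* We find $y_0\in\Omega$ with the following property:
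$$\begin{gathered}\text{for all }V\in\mathcal V(w^*)\text{ and }\varepsilon>0\text{ there is }v_1\in M\\ \text{with }\|v_1-v_0\|\le\varepsilon\text{ and }w_1\in O_S(K\cap V,\varepsilon).\end{gathered}\tag{3.2}$$
If $w^*=0$, any $y_0$ will do, by Lemma 2.3(a). Let $w^*\ne0$, and suppose that (3.2) fails at each $y\in\Omega$, for some $V_y$ and $\varepsilon_y$. Apply ii) to the open balls $U_y$ with centre $y$ and radius $\varepsilon_y/2$, and let $I\subset\Omega$ be a nonempty finite set that it provides. Put $V=\bigcap_{y\in I}V_y$ and $\varepsilon=\min_{y\in I}\varepsilon_y$.

By Lemma 2.3(b), the open set
$$\{w\in O_S(K\cap V,\varepsilon):\|w-w_0\|<\varepsilon/2\}$$
contains boundary points of $\operatorname{cl}S$ arbitrarily near $w_0$. It therefore meets $\operatorname{cl}S(U_y)$ for some $y\in I$. Being open, it meets $S(U_y)$. This contradicts the choice of $V_y$ and $\varepsilon_y$.

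*Step 2.* We show that (3.2) and i) at $y_0$ imply the assumption of Proposition 2.4 with $\kappa=a|A|+b|C|$. Put $c=1+a+b$. For a given $V$ and small $\varepsilon$, take $v_1$ from (3.2) and a scale $s$ for $w_1$ as in (2.1).

Let $q\in E$ and $\|q-q_1\|<s/c$. Then $\|q-q_0\|<3\varepsilon$, so i) applies and gives $w'=(x',z')\in S$. Both $\|w-w_1\|$ and $\|y-y'\|$ are less than $s/c$, so $\|w'-w_1\|<s$. Hence
$$\ell_{K\cap V}(w-w_1)\le\ell_{K\cap V}(w'-w_1)+|A|\,\|x-x'\|+|C|\,\|z-z'\|\le\varepsilon s+\kappa\|y-y'\|.$$
This is (2.2) with $(c\varepsilon,s/c)$ in place of $(\varepsilon,s)$, and (3.1) follows. The last assertion follows from Lemma 2.2. $\square$

**Remark 3.2.** Theorem 3.1 contains [8, Theorem 3.1], with $\Omega$ the set of all intermediate points. Indeed, (H1) gives $d((x,y,z),M)\le a\|y-y'\|$ for $q\in E$ near $q_0$, hence i). Metric conditions of this type appear in [7], and we claim no novelty for i).

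Suppose next that ii) fails for a family $(U_y)$. For each finite $I\subset\Omega$ and each $\eta>0$ there is then a point of $S\setminus\bigcup_{y\in I}\operatorname{cl}S(U_y)$ within $\eta$ of $w_0$. These points form a net violating (H2). This passage between nets and coverings is familiar from bi-quotient maps [11]. The gain in ii) comes from the closures and the restriction to boundary points.

The conclusion (3.1) is sharper than (1.1) even when (H1) and (H2) hold. Let $X=Z=\mathbb R$, $Y=L^1(-1,1)$, $G(x)=\{\mathbf 1_{(-1,x)}\}$ for $|x|\le1$, and $F(y)=\{\int y\}$. Take $x_0=0$ and $z^*=1$. Given $x^*\in\mathbb R$, let $y_n^*$ equal $x^*$ on $(-1/n,1/n)$ and $1$ elsewhere. The functional $(x^*,-y_n^*)$ is constant on $\operatorname{Gr}G$ near the reference point, and $(y_n^*)$ is bounded and converges to $\mathbf 1$. So the right-hand side of (1.1) is $\mathbb R$.

On the other hand, i) holds with $a=0$ and $b=1$, so $C=\{1\}$ gives $B=\mathbb B_{Y^*}$. Since $G$ is an isometric curve, the right-hand side of (3.1) lies in $[-1,1]$ for every $A$.

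In general, the choice $C=\{z^*\}$ gives a counterpart, in arbitrary Banach spaces, of the chain rule for mixed coderivatives in Asplund spaces [14].

Under separability, condition ii) can be dropped at generic points. The category argument below follows Fort's argument for semicontinuous mappings [4].

**Theorem 3.3.** *Suppose that $S$ is closed and that $Y$ or $X\times Z$ is separable. There is a dense $G_\delta$ subset $R$ of the boundary of $S$ such that*
$$D^*(F\circ G)(x_0,z_0)(z^*)\subset D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*)$$
*for every $(x_0,z_0)\in R\cup\operatorname{int}S$, every $z^*\in Z^*$, and every intermediate point $y_0$ at which* i) *of Theorem 3.1 holds.*

*Proof.* At interior points the only normal is $0$, and the inclusion is trivial. Let $T$ be the boundary of $S$, which is a complete metric space. The relative boundary of an open or closed subset of $T$ is closed and nowhere dense in $T$.

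*Suppose that $Y$ is separable*, with a countable base $(U_n)$. Let $R$ be obtained from $T$ by removing the relative boundaries of the closed sets $T_n=T\cap\operatorname{cl}S(U_n)$. Let $w_0\in R$, and let $y_0$ be an intermediate point. If $y_0\in U_n$, then $w_0\in T_n$, and so $w_0$ is interior to $T_n$ relative to $T$. Thus ii) holds with $\Omega=\{y_0\}$, and Theorem 3.1 applies.

*Suppose that $X\times Z$ is separable*, with a dense sequence $(h_j)$. Put $K=\mathbb B_{X^*}\times\mathbb B_{Z^*}$. Let $(K_n)$ enumerate the nonempty sets
$$\{v^*\in K:\alpha_j\le\langle v^*,h_j\rangle\le\beta_j,\ j\le m\}\qquad(m\ge1,\ \alpha_j,\beta_j\in\mathbb Q).$$
Let $R$ be obtained from $T$ by removing the relative boundaries of the relatively open sets $T_{n,k}=T\cap O_S(K_n,1/k)$.

Let $w_0\in R$. By homogeneity and Lemma 2.2, it suffices to treat a nonzero $w^*\in N_K(S,w_0)$. Given $V\in\mathcal V(w^*)$ and $\varepsilon>0$, choose $k\ge1/\varepsilon$ and $n$ such that $K_n=K\cap V'\subset V$ for some $V'\in\mathcal V(w^*)$. Lemma 2.3(b) gives $w_0\in\operatorname{cl}T_{n,k}$. Since $w_0\in R$, it follows that
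$$w_0\in T_{n,k}\subset O_S(K\cap V,\varepsilon).$$
So (3.2) holds at every intermediate point, with $v_1=v_0$. Step 2 of the preceding proof completes the argument. $\square$

In the second case $R$ depends only on $F\circ G$, and not on the factorization. In the examples that follow, $F$ is a continuous linear operator, so (H1) holds everywhere.

**Example 3.4.** (a) *Condition* (H2) *may fail at every point in the setting of Theorem 3.3.* Let $g:\mathbb R\to\ell^2$ map the irrationals homeomorphically onto a closed subset of the unit ball, and send the $k$-th rational to a vector of norm $k+1$. Its graph is closed. Let $f$ be a primitive of $\mathbf 1_\Lambda$, where $\Lambda\subset\mathbb R$ is measurable and both $\Lambda$ and its complement have positive measure in every interval. Put $G(x)=\{(g(x),f(x))\}$ and $F(u,t)=\{t\}$, so that $F\circ G=f$.

Sequences of distinct rationals violate (H2) at every point, whereas ii) holds at generic points by the proof above.

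The conclusion does not reduce to a statement on Fréchet normals. For $0<p<1$ the function $f(x)-px$ is monotone on no interval, so it has local minimizers in every interval. Hence $D^*f(x,f(x))(1)\supset(0,1)$ for all $x$, while $f$ has more than one Fréchet subgradient at only countably many points.

(b) *The exceptional set may have positive length.* Let $Q\subset\mathbb R$ be compact, nowhere dense and of positive measure, and let $\rho=d(\cdot,Q)$. Put $G(x)=\{(0,0)\}$ on $Q$ and $G(x)=\{(0,0),(1/\rho(x),\rho(x))\}$ elsewhere, and let $F(u,t)=\{t\}$. At $(x_0,0)$ with $x_0\in Q$, and for $z^*=1$, the right-hand side of (1.1) is $\{0\}$. The left-hand side contains $1$ or $-1$.

Without separability, the exceptional set can be the whole graph.

**Proposition 3.5.** *Suppose that $Y$ is nonseparable and that $X$ or $Z$ has an uncountable biorthogonal system. Then there are $G$ and $F$ with closed graphs, satisfying* (H1) *everywhere, such that $S$ is nonempty and closed and (1.1) fails, for some $z^*$, at every point of $S$.*

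*Proof.* Passing to inverse mappings if necessary, assume that $X$ has such a system. Split a subsystem into two families $(e_\gamma,e_\gamma^*)$ and $(f_\gamma,f_\gamma^*)$, indexed by $\gamma<\omega_1$. Let $X_1$ be the closed span of all the $e_\gamma$ and $f_\gamma$. Consider the closed sets
$$Q=(\mathbb R\times\{0\})\cup\{(k/n,1/n):k\in\mathbb Z,\ n\ge1\},$$
$$S_0=\{x\in X_1:(\langle e_\gamma^*,x\rangle,\langle f_\gamma^*,x\rangle)\in Q\text{ for all }\gamma\}.$$
Each $x\in S_0$ has at most countably many nonzero coordinates. So there is a least $\gamma=\gamma(x)$ with $\langle f_\gamma^*,x\rangle=0$. For $\beta<\gamma(x)$ put $n_\beta(x)=1/\langle f_\beta^*,x\rangle\in\mathbb N$.

Let $\Sigma$ be the topological sum of the spaces $\mathbb N^\gamma$, $\gamma<\omega_1$, and let $\Gamma$ be $\omega_1$ with the discrete topology. Recording $\gamma$ in the first coordinate embeds $\Sigma$ as a closed subset of $\Gamma^{\mathbb N}$.

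By Riesz's lemma, $Y$ contains unit vectors $u_\gamma$, $\gamma\in\Gamma$, at mutual distances at least $1/2$. The map $\alpha\mapsto\sum_k10^{-k}u_{\alpha_k}$ embeds $\Gamma^{\mathbb N}$ as a closed subset of $Y$. Indeed, sequences that first differ at index $k$ have images at a distance between $10^{-k}/4$ and $3\cdot10^{-k}$. We may thus regard $\Sigma$ as a closed subset of $Y$.

Define
$$g(x)=(n_\beta(x))_{\beta<\gamma(x)}\in\Sigma\qquad(x\in S_0).$$
Let $G=\{g\}$ on $S_0$, $G=\emptyset$ elsewhere, and $F\equiv\{0\}$. Then $S=S_0\times\{0\}$. If $x_j\to x$ and $g(x_j)$ converges, then $\gamma(x_j)$ is eventually constant, and so is each $n_\beta(x_j)$. Hence the limit is $g(x)$, and $\operatorname{Gr}G$ is closed.

Fix $x\in S_0$ and put $\gamma=\gamma(x)$. Adding to $x$ a suitable, arbitrarily small combination of $e_\gamma$ and $f_\gamma$ moves its $\gamma$-th pair of coordinates to an isolated point of $Q$ and leaves the others unchanged. Near the resulting point, $e_\gamma^*$ is constant on $S_0$. Therefore
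$$e_\gamma^*\in D^*(F\circ G)(x,0)(0).$$

On the other hand, every $(x',g(x'))$ near $(x,g(x))$ has $\gamma(x')=\gamma$. The line through such a point with direction $(e_\gamma,0)$ lies in $\operatorname{Gr}G$. By Lemmas 2.2 and 2.3(b), $e_\gamma^*\notin D^*G(x,g(x))(y^*)$ for every $y^*$. $\square$

Thus the conclusion of Theorem 3.3 holds for a given $Y$, and all $X$ and $Z$, if and only if $Y$ is separable. Under Martin's Maximum every nonseparable Banach space has an uncountable biorthogonal system [15]. Under that axiom, the separability assumption of Theorem 3.3 is therefore necessary for each individual triple $(X,Y,Z)$. We do not know whether this last statement is provable in ZFC.

We turn to a prescribed point, again in arbitrary Banach spaces. Here we use (H1) rather than i).

**Theorem 3.6.** *Let $H:X\rightrightarrows Z$ have closed graph $S$, let $w_0=(x_0,z_0)\in S$, and let $w^*=(x^*,-z^*)$. The following are equivalent:*

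(a) *$w^*\in N(S',w_0)$ for every set $S'$ with $w_0\in S'\subset S$.*

(b) *For every factorization $H=F\circ G$ through a Banach space, and every intermediate point $y_0$ of $w_0$ at which the inequality in* (H1) *holds,*
$$x^*\in D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*).$$

(c) *$x^*$ belongs to the right-hand side of (1.1) for every factorization $H=F\circ G$ with closed graphs satisfying* (H1).

*If $X$ and $Z$ are finite dimensional, these are also equivalent to:*

(d) *There exist no $c>0$ and $1$-Lipschitz arc $p:[0,c]\to S$ with $p(0)=w_0$ and*
$$\langle w^*,p(t)-p(t')\rangle\ge c(t-t')\qquad(0\le t'<t\le c).$$

*Proof.* (a)$\Rightarrow$(b). Put
$$M'=\{v\in M:\langle w^*,w-w_0\rangle\ge\|v-v_0\|^2\},$$
and let $S'$ be the projection of $M'$ on $X\times Z$. By (a) and Lemma 2.2, $w^*\in N_K(S',w_0)$ for some $K=A\times(-C)$.

Fix $V\in\mathcal V(w^*)$ and a small $\varepsilon>0$, and write $\ell=\ell_{K\cap V}$. By Lemma 2.3, the open set $O_{S'}(K\cap V,\varepsilon)$ meets $S'$ arbitrarily near $w_0$. So there is $v_1\in M'$ with $w_1$ in this set and $\|w^*\|\,\|w_1-w_0\|\le\varepsilon^2$. The definition of $M'$ gives $\|v_1-v_0\|\le\varepsilon$. Let $s$ be a scale for $w_1$ as in (2.1). We claim that
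$$\ell(w-w_1)\le3\varepsilon s\qquad(v\in M,\ \|v-v_1\|<s).\tag{3.3}$$
For $v\in M'$ this follows from (2.1). For $v\notin M'$ we use $w^*\in K\cap V$ and $v_1\in M'$ to get
$$\ell(w-w_1)\le\langle w^*,w-w_1\rangle<\|v-v_0\|^2-\|v_1-v_0\|^2\le s(2\varepsilon+s)\le3\varepsilon s.$$

Let $a$ be larger than the constant in (H1), and let $q\in E$ satisfy $\|q-q_1\|<s/(1+a)$. There is a point of $M$ within $a\|y-y'\|$ of $(x,y,z)$, and its distance from $v_1$ is less than $s$. By (3.3),
$$\ell(w-w_1)\le3\varepsilon s+a|K|\,\|y-y'\|.$$
This is (2.2) with $\kappa=a|K|$ and with $(3(1+a)\varepsilon,\ s/(1+a))$ in place of $(\varepsilon,s)$. Proposition 2.4 gives (b).

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). We may assume that $S'$ is closed. Take $Y=Z\times\mathbb R$, $F(z,t)=\{z\}$ and
$$\operatorname{Gr}G=(S'\times\{0\})\cup\{(w,\|w-w_0\|^{-1}):w\in S,\ w\ne w_0\}.$$
This is a factorization of $H$ with closed graphs satisfying (H1). The only intermediate point of $w_0$ is $y_0=(z_0,0)$, and $D^*F(y_0,z_0)(z^*)=\{(z^*,0)\}$. Near $(w_0,0)$ the graph of $G$ coincides with $S'\times\{0\}$. So (c) gives $(w^*,0)\in N_K(S'\times\{0\},(w_0,0))$ for some $K$. Projecting $K$ on $X^*\times Z^*$ yields $w^*\in N(S',w_0)$.

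Now let $X$ and $Z$ be finite dimensional.

(a)$\Rightarrow$(d). Suppose that such an arc exists. Let $S'$ be its image, and let $V$ be the closed ball with centre $w^*$ and radius $c/2$. For $t>t'$ and $h=p(t)-p(t')$ we have $h\ne0$ and $\ell_V(h)\ge(c/2)\|h\|$. So $V$ is not $(c/4)$-normal to $S'$ at any point other than $p(c)$. Since $p(c)\ne w_0$, it follows that $w^*\notin N(S',w_0)$.

(d)$\Rightarrow$(a). We use the usual construction of descent curves; compare [3]. Suppose that (a) fails for a set $S'$, which we may take closed. Then, for some $c>0$, the set $\{w^*\}$ is $c$-normal to $S'$ at no point within $c$ of $w_0$.

Let $\tau=c/n$, and let $w\in S'$ satisfy $\|w-w_0\|\le c-\tau$. Maximize $\langle w^*,\cdot\rangle-c\|\cdot-w\|$ over the points of $S'$ within $\tau$ of $w$. A maximizer $w'$ has $\|w'-w\|=\tau$, since otherwise $\{w^*\}$ would be $c$-normal to $S'$ there. Comparison with $w$ gives $\langle w^*,w'-w\rangle\ge c\tau$.

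Starting from $w_0$, $n$ such steps produce a $1$-Lipschitz polygonal arc on $[0,c]$. Its vertices lie in $S'$, and it satisfies the inequality in (d). By the Arzelà–Ascoli theorem, a subsequence converges as $n\to\infty$ to an arc in $S'$ contradicting (d). $\square$

We end with the corresponding rule for sums. Only the range space has to be separable.

**Corollary 3.7.** *Let $Z$ be separable, and let $F_1,F_2:X\rightrightarrows Z$ be such that $S=\operatorname{Gr}(F_1+F_2)$ is closed. There is a dense $G_\delta$ subset $R$ of the boundary of $S$ with the following property. Let $(x_0,z_1+z_2)\in R$ with $z_j\in F_j(x_0)$, and suppose that, for some $a\ge0$,*
$$d((x_1,u_1+u_2),S)\le a\|x_1-x_2\|$$
*whenever $(x_j,u_j)\in\operatorname{Gr}F_j$ is near $(x_0,z_j)$, $j=1,2$. Then, for all $z^*\in Z^*$,*
$$D^*(F_1+F_2)(x_0,z_1+z_2)(z^*)\subset D^*F_1(x_0,z_1)(z^*)+D^*F_2(x_0,z_2)(z^*).$$

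*Proof.* Following [8], write $F_1+F_2=F\circ G$ with $G(x)=\{x\}\times F_2(x)$ and $F(x,u)=u+F_1(x)$. Put $y_0=(x_0,z_2)$ and $z_0=z_1+z_2$. The assumed inequality gives $d((x,z),S)\le(1+a)\|y-y'\|$ for $q\in E$ near $q_0$, hence i).

Define $R$ as in the first case of Theorem 3.3, using the sets $X\times U_n$, where $(U_n)$ is a countable base of $Z$. For every neighbourhood $U$ of $x_0$, the sets $S(U\times U_n)$ and $S(X\times U_n)$ coincide near $(x_0,z_0)$. So ii) holds with $\Omega=\{y_0\}$.

Finally, by [8, Lemma 3.5], $D^*G(x_0,y_0)\circ D^*F(y_0,z_0)(z^*)$ is contained in the stated sum. Theorem 3.1 gives the result. $\square$

## References

[1] M. Benko and P. Mehlitz, Calmness and calculus: two basic patterns, *Set-Valued Var. Anal.* **30** (2022), 81–117; arXiv:2008.07114.

[2] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Curves of descent, *SIAM J. Control Optim.* **53** (2015), 114–138.

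[4] M. K. Fort, Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen* **2** (1951), 100–102.

[5] A. D. Ioffe, Approximate subdifferentials and applications II, *Mathematika* **33** (1986), 111–128.

[6] A. D. Ioffe, Approximate subdifferentials and applications 3: the metric theory, *Mathematika* **36** (1989), 1–38.

[7] A. D. Ioffe and J.-P. Penot, Subdifferentials of performance functions and calculus of coderivatives of set-valued mappings, *Serdica Math. J.* **22** (1996), 359–384.

[8] A. Jourani and L. Thibault, Chain rules for coderivatives of multivalued mappings in Banach spaces, *Proc. Amer. Math. Soc.* **126** (1998), 1479–1485.

[9] A. Y. Kruger, Stationarity and regularity of set systems, *Pac. J. Optim.* **1** (2005), 101–126.

[10] P. Mehlitz, Asymptotic stationarity and regularity for nonsmooth optimization problems, *J. Nonsmooth Anal. Optim.* **1** (2020); arXiv:2006.09734.

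[11] E. Michael, Bi-quotient maps and cartesian products of quotient maps, *Ann. Inst. Fourier* **18** (1968), 287–302.

[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[13] B. S. Mordukhovich, N. M. Nam, R. B. Rector and T. Tran, Variational geometric approach to generalized differential and Fenchel conjugate calculi in convex analysis, arXiv:1606.08749.

[14] B. S. Mordukhovich and Y. Shao, Mixed coderivatives of set-valued mappings in variational analysis, *J. Appl. Anal.* **4** (1998), 269–294.

[15] S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, *Math. Ann.* **335** (2006), 687–715.
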